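# Quasistability radius of a vector integer linear programming problem: unbounded feasible sets and a sharp local estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a vector integer linear programming problem whose criteria form lexicographically ordered groups, with the Pareto order inside each group. Emelichev and Platonov [1] expressed its quasistability radius, for a finite feasible set, as a minimum over all pairs of an efficient and a feasible solution. We strengthen this result in two ways, assuming that an efficient solution exists. First, we obtain an exact formula for every sum of a finite set and a finitely generated integer monoid, in particular for the integer points of any rational polyhedron. It contains a new term, determined by the rational efficient points of the recession cone. Second, we show that pairs at distance at most $R$ determine the radius up to an error of order $1/R$, and we find the best possible dependence of this error on the number $h$ of criteria in the first group. In the metric $l_p$ it is $h^{|1/2-1/p|}$, up to a factor depending on $p$. For integer data, a polyhedral feasible set and a fixed number of variables, the radius in the metrics $l_1$ and $l_\infty$ is computable in polynomial time.

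**Mathematics subject classification:** 90C10, 90C29, 90C31.

**Keywords and phrases:** Vector integer linear programming, generalized efficient solution, quasistability radius, Hölder metric, recession cone, vector balancing.

## 1 Basic Definitions and Properties

We deal with the problem

$$Cx=(C_1x,\dots,C_mx)^T\to\min_{x\in X},\qquad C\in\mathbf R^{m\times n},$$

where $|X|>1$ and

$$X=E+S,\qquad S=\{a_1w^1+\dots+a_lw^l:\ a\in\mathbf Z_+^l\}.\tag{1}$$

Here $E\subset\mathbf Z^n$ is finite and $w^1,\dots,w^l\in\mathbf Z^n$. Every finite subset of $\mathbf Z^n$ has this form, with $S=\{0\}$. So does every set $\{x\in\mathbf Z^n:Ax\le b\}$ with an integer matrix $A$ [2, Ch. 16]. Let $K$ be the convex cone generated by $S$. In the polyhedral case it is the recession cone $\{x:Ax\le0\}$.

Fix a partition $(I_1,\dots,I_s)$ of $N_m=\{1,\dots,m\}$ into nonempty groups. Let $C_{I_k}$ be the submatrix with rows in $I_k$, and put

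$$B=C_{I_1},\qquad h=|I_1|.$$

A vector $z\in\mathbf R^n$ is *improving* if $Cz\ne0$ and $C_{I_k}z\le0$ for the least $k$ with $C_{I_k}z\neq0$. For $Y\subseteq\mathbf R^n$, the set $G(Y)$ of *(generalized) efficient* points consists of those $y\in Y$ for which no difference $y'-y$, $y'\in Y$, is improving. This is the optimality principle of [1]. It gives the Pareto set for $s=1$ and the lexicographic optima for $s=m$. We write $G=G(X)$ and **assume throughout that $G\neq\emptyset$**, which is automatic for finite $X$.

Let $p,r\in[1,\infty]$ and $1/p+1/q=1$. Matrices are measured by the norm

$$\|C\|_{p,r}=\big\|(\|C_1\|_p,\dots,\|C_m\|_p)\big\|_r .$$

The metric $l_p$ of [1] is the case $r=p$. The *quasistability radius* $\rho$ is the supremum of the numbers $\varepsilon\geq 0$ such that every $x\in G$ is efficient for every matrix $C+C'$ with $\|C'\|_{p,r}<\varepsilon$. The problem is *quasistable* if $\rho>0$.

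Write $[y]^+$ for the componentwise positive part of $y$, and set

$$\gamma(z)=\frac{\|[Bz]^+\|_r}{\|z\|_q}\quad(z\ne0),\qquad D=\{x'-x:\ x\in G,\ x'\in X\setminus\{x\}\}.$$

The function $\gamma$ is continuous and constant on open rays. The theorem of [1] states that $\rho=\min_{z\in D}\gamma(z)$ when $X$ is finite and $r=p$. Our results are stated in terms of

$$\varphi(R)=\min\{\gamma(z):\ z\in D,\ \|z\|_q\le R\},$$

$$\psi=\min_{u\in G(K\cap\mathbf Q^n)}\ \min_{u'\in K\setminus\{u\}}\gamma(u'-u),$$

with $\min\emptyset=+\infty$. The first minimum involves finitely many vectors. The second is attained by Property 2 below.

**Property 1.** *Sums and positive multiples of improving vectors are improving. If $z$ is improving, then $Bz\le0$. If all components of $Bz$ are negative, then $z$ is improving.*

This is immediate from the definition.

For $u\in K$ put $K_u=\{t(u'-u):t\ge0,\ u'\in K\}$. This cone is generated by $w^1,\dots,w^l$ and $-u$.

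**Property 2.** *If $u=\sum_{j\in J}a_jw^j$ with all $a_j>0$, then $K_u=K+\operatorname{span}\{w^j:j\in J\}$. Hence there are finitely many cones $K_u$, and all are rational and polyhedral. A point $u\in K\cap\mathbf Q^n$ lies in $G(K\cap\mathbf Q^n)$ if and only if $K_u$ contains no rational improving vector.*

Indeed, for $j\in J$ the vector $-w^j$ is a nonnegative combination of $-u$ and the other generators. The last assertion holds because $u+tz\in K$ for $z\in K_u$ and all small $t>0$.

For an integer matrix $M$, let $\Delta(M)$ be the maximum of 1 and the absolute values of its minors. The next fact is well known (see [3]).

**Property 3.** *Every nonzero $z\in\mathbf Z^n$ is a sum of nonzero integer vectors $z^j$ such that $\|z^j\|_\infty\le n\Delta(M)$ and, for every row $M_i$, the number $M_iz^j$ is zero or has the sign of $M_iz$.*

To see this, append the unit rows to $M$. The real vectors satisfying the sign conditions form a pointed cone. By Cramer's rule, it is generated by integer vectors with entries at most $\Delta(M)$ in absolute value. Write $z$ as a nonnegative combination of at most $n$ of them and split off the integer parts of the coefficients. The remainder is an integer vector of the cone, of $l_\infty$-norm at most $n\Delta(M)$.

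We call $g$ a *step bound* of $X$ if for any distinct $x,x'\in X$ there is a decomposition $x'-x=z^1+\dots+z^N$ with

$$\|z^j\|_q\le g\ \text{ for all } j,\qquad x+\sum_{j\in J}z^j\in X\ \text{ for all } J\subseteq\{1,\dots,N\}.\tag{2}$$

**Property 4.** *Every set (1) has a step bound. For a box one can take $g=1$. For $X=\{x\in\mathbf Z^n:Ax\le b\}$ one can take $g=n^{1+1/q}\Delta(A)$, whatever $b$ is.*

For $x=e+\sum a_jw^j$ and $x'=e'+\sum a'_jw^j$, use the summand $e'-e$ and $|a_j'-a_j|$ copies of $\pm w^j$. For a box use signed unit vectors. For a polyhedron use Property 3 with $M=A$.

Finally, put

$$\kappa=\begin{cases}h^{|1/2-1/p|},& p\ne2,\\[2pt] \sqrt{\min\{r,\log_2 2h\}},& p=2.\end{cases}$$

For $r=p=2$ we have $\kappa\le\sqrt2$.

## 2 Lemmas

The first lemma repeats the argument of [1], which does not need $X$ to be finite.

**Lemma 1.** $\rho=\inf_{z\in D}\gamma(z)$.

*Proof.* Suppose that $x\in G$ is not efficient for $C+C'$. By Property 1, there is $z\in D$ with $(C_i+C_i')z\le0$ for all $i\in I_1$. Then $[C_iz]^+\le\|C'_i\|_p\|z\|_q$ for these $i$, so $\gamma(z)\le\|C'\|_{p,r}$.

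Conversely, let $z=x'-x\in D$ with $x\in G$, and let $\varepsilon>\gamma(z)$. Choose a row vector $a$ with $\|a\|_p=1$ and $az=\|z\|_q$. Put

$$C'_i=-\big([C_iz]^+/\|z\|_q+\delta\big)a\quad(i\in I_1),\qquad C_i'=0\quad(i\notin I_1).$$

For small $\delta>0$ we have $\|C'\|_{p,r}<\varepsilon$ and $(C_i+C_i')z<0$ for all $i\in I_1$. Thus $x$ is not efficient for $C+C'$. ∎

The next two lemmas identify the limit directions of $D$.

**Lemma 2.** *If $u\in G(K\cap\mathbf Q^n)$ and $d\in K_u$ is rational and nonzero, then a positive multiple of $d$ belongs to $D$.*

*Proof.* Scaling $u$ does not change $K_u$, so we may assume $u\in S$. Consider the set

$$Y=X+\mathbf Zu=E+S-\mathbf Z_+u .$$

We claim that $G(Y)\ne\emptyset$. Otherwise there is an infinite sequence

$$y^k=e^k+\sum_ja^k_jw^j-a_0^ku,\qquad e^k\in E,\quad a^k\in\mathbf Z_+^{l+1},$$

with all differences $y^{k+1}-y^k$ improving. Every sequence in $\mathbf Z_+^{l+1}$ has a componentwise nondecreasing subsequence (Dickson's lemma), and $E$ is finite. So there are $k<k'$ with $e^k=e^{k'}$ and $a^k\le a^{k'}$. Then $y^{k'}-y^k$ is an integer vector of $K_u$, and it is improving by Property 1. This contradicts Property 2.

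Take $y\in G(Y)$. Since $Y+u=Y$, all points $y+tu$ with $t\in\mathbf Z$ lie in $G(Y)$. Some positive multiple $z$ of $d$ lies in $S-\mathbf Z_+u$. For a large integer $t$, both $y+tu$ and $y+tu+z$ belong to $X$. As $X\subseteq Y$, we get $y+tu\in G$, and hence $z\in D$. ∎

**Lemma 3.** *If $z^k\in D$, $\|z^k\|_q\to\infty$ and $z^k/\|z^k\|_q\to d$, then $d\in K_u$ for some $u\in G(K\cap\mathbf Q^n)$.*

*Proof.* Choose $x^k=e^k+\sum_ja_j^kw^j\in G$ with $x^k+z^k\in X$. Pass to a subsequence along which each $a_j^k$ is constant or tends to infinity. Let $J$ be the set of indices of the second kind, and put $u=\sum_{j\in J}w^j$.

Suppose that $K_u$ contains a rational improving vector. By Property 2, a positive multiple $y$ of it is an integer combination of the $w^j$ whose coefficients outside $J$ are nonnegative. Then $x^k+y\in X$ for large $k$, contrary to $x^k\in G$. Hence $u\in G(K\cap\mathbf Q^n)$.

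Furthermore,

$$z^k\in\Big(E-e^k-\sum_{j\notin J}a_j^kw^j\Big)+\Big(S-\sum_{j\in J}a_j^kw^j\Big).$$

The first set is bounded uniformly in $k$, and the second lies in $K_u$. Since $K_u$ is a closed cone, $d\in K_u$. ∎

For the quantitative results we use four published theorems.

**(A)** (Banaszczyk [4].) If a symmetric convex body $T\subset\mathbf R^n$ has standard Gaussian measure at least $1/2$, and $\|y^j\|_2\le1$, then $\sum_j\chi_jy^j\in5T$ for some signs $\chi_j=\pm1$.

**(B)** (Lewis [5]; for $q\in\{1,\infty\}$ this is John's theorem.) A subspace of $l_q^n$ of dimension at most $k$ has a Euclidean norm $|\cdot|$ with $|y|\le\|y\|_q\le k^{|1/2-1/q|}|y|$.

**(C)** (Lovett and Meka [6].) Let $\chi\in[-1,1]^k$, let $v^i\in\mathbf R^k$ be finitely many vectors, and let $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le k/16$. Then there is $\chi'\in[-1,1]^k$, with at least $k/2$ coordinates equal to $\pm1$, such that $|\langle v^i,\chi'-\chi\rangle|\le\lambda_i\|v^i\|_2$ for all $i$. (In [6] these coordinates are arbitrarily close to $\pm1$; the present form follows by compactness.)

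**(D)** (Litvak, Pajor, Rudelson, Tomczak-Jaegermann and Vershynin [7].) There is an absolute constant $\alpha>0$ such that for every $k$ some matrix $H\in\{-1,1\}^{2k\times k}$ satisfies $\|Hv\|_1\ge\alpha k\|v\|_2$ for all $v\in\mathbf R^k$.

**Lemma 4.** *There is a constant $c_p$, depending only on $p$, such that for any $y^1,\dots,y^N\in\mathbf R^n$ with $\|y^j\|_q\le1$ some signs $\chi_j$ satisfy*

$$\Big\|B\sum_j\chi_jy^j\Big\|_r\le c_p\,\kappa\,\|B\|_{p,r}.$$

*One can take $c_2=30$.*

*Proof.* We may assume $B\ne0$.

Let $p=2$, and let $\xi$ be a standard Gaussian vector. Then $B_i\xi=\|B_i\|_2\,\eta_i$ with standard normal variables $\eta_i$. We have $(\mathbb E|\eta_i|^r)^{1/r}\le\sqrt r$ for finite $r$, and $\mathbb E\max_i|\eta_i|\le\sqrt{2\ln2h}$. Each of these bounds $\mathbb E\|B\xi\|_r/\|B\|_{2,r}$, so this ratio is at most $2\kappa$. By Markov's inequality, the set $\{y:\|By\|_r\le6\kappa\|B\|_{2,r}\}$ has Gaussian measure at least $2/3$. Apply (A) to its intersection with a large ball.

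Now let $p\ne2$, and put $\theta=|1/2-1/p|=|1/2-1/q|>0$. Write $B_i=\|B_i\|_p\,a_i$ with $\|a_i\|_p=1$. It suffices to find signs for which all $h$ numbers

$$F_i(\chi)=a_i\sum_j\chi_jy^j$$

are at most $c_ph^\theta$ in absolute value.

Start from a vertex of the nonempty polytope $\{\chi\in[-1,1]^N:F_i(\chi)=0\text{ for all }i\}$. At most $h$ of its coordinates are fractional, that is, different from $\pm1$.

Suppose that the current point has $k$ fractional coordinates, where $32\le k\le h$. We change only these. Apply (B) to the span of the corresponding vectors $y^j$. This gives a matrix $U$ with $k$ columns of Euclidean norm at most 1, and row vectors $b_i$ with $\|b_i\|_2\le k^\theta$, such that an increment $\delta\in\mathbf R^k$ changes $F_i$ by $b_iU\delta$.

Let $\Pi$ be the projection onto the orthogonal complement of the first $\lfloor k/32\rfloor$ right singular vectors of $U$. The squares of the singular values have sum at most $k$, so the operator norm of $U\Pi$ is at most $\sqrt{32}$.

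Apply (C) to these singular vectors with $\lambda=0$, and to the $h$ vectors $b_iU\Pi$ with $\lambda=4\sqrt{\ln(32h/k)}$. Its hypothesis holds because $\lfloor k/32\rfloor+k/32\le k/16$. The resulting increment satisfies $\delta=\Pi\delta$ and leaves at most $k/2$ fractional coordinates. It changes each $F_i$ by at most

$$4\sqrt{32}\;k^\theta\sqrt{\ln(32h/k)} .$$

Repeat this until fewer than 32 fractional coordinates remain, and round those to the nearest sign. Each interval $(2^{-j-1}h,\,2^{-j}h]$ contains at most one of the values of $k$ that occur. Therefore

$$|F_i(\chi)|\le32+4\sqrt{32}\;h^\theta\sum_{j\ge0}2^{-j\theta}\sqrt{j+6}.$$

The series converges because $\theta>0$. ∎

**Lemma 5.** *Let $g$ be a step bound of $X$ and let $R\ge g$. For every $z\in D$ there is $y\in D$ with*

$$\|y\|_q\le R,\qquad\gamma(y)\le\gamma(z)+4c_p\kappa g\|B\|_{p,r}/R .$$

*Proof.* We may assume $\|z\|_q>R$. Put $\eta=c_p\kappa g\|B\|_{p,r}$. Let $z=x'-x$ with $x\in G$, and fix a decomposition (2). We construct partial sums $y^0=z,y^1,\dots$ of it.

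Suppose that $\|y^t\|_q>R$. Since $R\geq g$, the sum $y^t$ has at least two summands. Arrange them in pairs, pairing a leftover summand with zero. The half-differences of the pairs have norm at most $g$. Apply Lemma 4 to them, and let each sign decide which member of the pair goes to which of two parts. We obtain

$$y^t=y'+y'',\qquad\|B(y'-y'')\|_r\le2\eta,$$

where each part has fewer summands than $y^t$. Let $y^{t+1}$ be the part of larger norm. Then

$$\|y^{t+1}\|_q\ge\tfrac12\|y^t\|_q,\qquad\big\|By^{t+1}-\tfrac12By^t\big\|_r\le\eta .$$

The number of summands decreases, so the process stops at some $y=y^t$ with $R/2<\|y\|_q\le R$. By (2), $y\in D$. Induction gives

$$\|y\|_q\ge2^{-t}\|z\|_q,\qquad\|By-2^{-t}Bz\|_r\le2\eta .$$

Hence

$$\|[By]^+\|_r\le2^{-t}\|[Bz]^+\|_r+2\eta\le\gamma(z)\|y\|_q+2\eta .$$

It remains to divide by $\|y\|_q>R/2$. ∎

The tools in the last two proofs come from discrepancy theory. Rounding by repeated halving goes back to [8]. It was used for approximate Carathéodory theorems in [9, 10], and [10] combines it with (C). The choice of the longer half in Lemma 5 is what controls the denominator of $\gamma$.

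## 3 Theorem

**Theorem.** *Let $X$ have the form (1), let $G\ne\emptyset$, and let $p,r\in[1,\infty]$. For any real matrix $C$ and any partition $(I_1,\dots,I_s)$, statements (a) and (b) hold.*

**(a)** *For all sufficiently large $R$,*

$$\rho=\min\{\varphi(R),\ \psi\}.\tag{3}$$

**(b)** *For every step bound $g$ of $X$ and every $R\ge g$,*

$$0\le\varphi(R)-\rho\le4c_p\,\frac{\kappa\,g\,\|B\|_{p,r}}{R}.\tag{4}$$

*The order of the bound (4) is best possible, in the following sense.*

**(c)** *There is an absolute constant $c>0$ with this property. For all $p,r$, every partition with $h\ge2$, every $g\ge2\sqrt h$ and every $R\ge hg$, there is a problem on the integer points of a polytope which has step bound $g$ and satisfies*

$$\varphi(R)-\rho\ge c\,\frac{\kappa\,g\,\|B\|_{p,r}}{R}>0 .$$

*Proof.* (a) By Lemma 1, $\rho\le\varphi(R)$ for every $R$. By Lemmas 1 and 2, $\rho\le\gamma(d)$ for every nonzero rational $d\in K_u$ with $u\in G(K\cap\mathbf Q^n)$. Rational vectors are dense in $K_u$ and $\gamma$ is continuous, so $\rho\le\psi$. If $\rho=\psi$, then (3) holds for every $R$.

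Let $\rho<\psi$, and choose $z^k\in D$ with $\gamma(z^k)\to\rho$. If this sequence were unbounded, Lemma 3 applied to a subsequence would give a nonzero $d\in K_u$, with $u\in G(K\cap\mathbf Q^n)$, such that $\gamma(d)=\rho<\psi$. This is impossible. So the sequence is bounded and takes finitely many values. Hence $\rho=\gamma(z)$ for some $z\in D$, and (3) holds for $R\ge\|z\|_q$.

(b) Combine Lemmas 1 and 5.

(c) We first construct a number $k\le h$ and two matrices. The matrix $W$ is integer and has $k$ columns, all of the same $l_q$-norm $\omega\in[1,\sqrt h]$. The matrix $M\neq0$ has at most $h$ rows, which come in opposite pairs. For an absolute constant $\beta>0$ they will satisfy

$$\|[MWv]^+\|_r\ge\beta\,\kappa\,\omega\,\|M\|_{p,r}\,\frac{\|v\|_1}{k}\qquad(v\in\mathbf R^k).\tag{5}$$

*Case $h\in\{2,3\}$.* Take $k=1$, $W=(1)$ and $M=(1,-1)^T$. Here $\kappa\le2$ and $\|M\|_{p,r}\le2$, so (5) holds with $\beta=1/4$.

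*Case $h\ge4$, $p=2$.* Take $k=\lfloor\min\{r,\log_2h\}\rfloor\ge\kappa^2/4$ and $W=\mathrm{Id}_k$. Let the rows of $M$ be all $2^k$ sign vectors. Then $\|M\|_{2,r}=2^{k/r}\sqrt k\le2\sqrt k$ and $\|[Mv]^+\|_r\ge\|v\|_1$. Again (5) holds with $\beta=1/4$.

*Case $h\ge4$, $p\ne2$.* Take $k=\lfloor h/4\rfloor\ge h/7$ and $H$ from (D).

- If $p>2$, let $W=\mathrm{Id}_k$, and let $M$ consist of the rows of $H$ and $-H$. Then $\omega=1$ and $\omega\|M\|_{p,r}=(4k)^{1/r}k^{1/p}$.
- If $p<2$, let $W=H$, and let $M$ consist of the rows of $\mathrm{Id}_{2k}$ and $-\mathrm{Id}_{2k}$. Then $\omega=(2k)^{1/q}$ and $\omega\|M\|_{p,r}=(4k)^{1/r}(2k)^{1/q}$.

In both situations

$$\|[MWv]^+\|_r=\|Hv\|_r\ge(2k)^{1/r-1}\|Hv\|_1\ge\frac\alpha2\,k^{1/r+1/2}\,\frac{\|v\|_1}k ,$$

and (5) follows.

Multiplying $W$ by a positive integer preserves (5). Since $g\ge2\sqrt h$, we can thus arrange that $g/4\le\omega\le g/2$. Put $N=\lceil2R\rceil\le3R$ and

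$$X=\{(t,v,y)\ \text{integer}:\ 0\le t\le N,\ \ 0\le v\le\mathbf 1,\ \ y=Wv\},$$

where $\mathbf 1$ is the vector of $k$ ones. Let $e_j$ denote the unit vectors. The steps $\pm(1,0,0)$ and $\pm(0,e_j,We_j)$ have norm at most $2\omega\le g$, so $g$ is a step bound.

Place in the first group the criteria

$$M\Big(y-\frac tN\,W\mathbf 1\Big),$$

and let all remaining criteria be zero. Since $k\omega\le N$, Hölder's inequality gives $\|B\|_{p,r}\le2\|M\|_{p,r}$. The nonzero rows come in opposite pairs, so no vector is improving and $G=X$. The vector $(N,\mathbf 1,W\mathbf 1)\in D$ has $\gamma=0$. Hence $\rho=0$.

Now let $z=(t,v,Wv)\in D$ with $\|z\|_q\le R$. Then $v\in\{-1,0,1\}^k$, and $\tau=t/N$ satisfies $|\tau|\le1/2$. Therefore $|v_j-\tau|\ge\max\{|\tau|,|v_j|/2\}$ for each $j$. Writing $\sigma=\|v-\tau\mathbf 1\|_1$, we obtain

$$\|z\|_q\le N|\tau|+2\omega\|v\|_1\le(N+4k\omega)\frac\sigma k\le5R\,\frac\sigma k .$$

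On the other hand, (5) applied to $v-\tau\mathbf 1$ gives $\|[Bz]^+\|_r\ge\beta\kappa\omega\|M\|_{p,r}\,\sigma/k$. Thus

$$\gamma(z)\ge\frac{\beta\kappa\omega\|M\|_{p,r}}{5R}\ge\frac\beta{40}\cdot\frac{\kappa g\|B\|_{p,r}}R .$$

The theorem is proved. ∎

The threshold for $R$ in (a) depends on the problem and is not given explicitly. Part (b) is the uniform statement: the feasible set and the number of variables enter its right side only through $g$ and $\|B\|_{p,r}$.

Part (a) remains true for an arbitrary norm on $\mathbf R^{m\times n}$, if one defines

$$\gamma(z)=\min\{\|C'\|:(C+C')_{I_1}z\le0\}.$$

Lemma 1 still holds, because an arbitrarily small further perturbation makes the inequalities strict. This $\gamma$ is constant on open rays. It is also continuous: if $C'$ is admissible for $z$ and $a$ is a row vector with $az'=1$, then $C'-(C+C')(z'-z)a$ is admissible for $z'$. The proof of (a) uses nothing else about $\gamma$.

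Formulas for the quasistability radius of the Pareto set were obtained for $l_\infty$ in [11] and for $l_1$ in [12]. The stability radius of a single Pareto optimum under a monotone norm was found in [13]. Pairs of Hölder norms and other parametric optimality principles are treated in [14, 15]. As far as we know, this line of work assumes a finite feasible set and does not restrict the distance between the solutions compared. Qualitative stability of vector problems with unbounded feasible sets was considered in [16]. For one criterion it is known that adjacent vertices suffice (see, for example, [17]). Part (c) shows that already for two criteria no distance depending only on $g$ gives the exact radius.

## 4 Corollaries

If $X$ is finite, then $K=\{0\}$ and $\psi=+\infty$. For $r=p$, formula (3) is then the theorem of [1]. Part (b) adds information in this case too. In the Euclidean metric it takes the following form.

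**Corollary 1.** *If $p=r=2$, then for every step bound $g$ and every $R\geq g$,*

$$\varphi(R)-170\,g\|B\|_{2,2}/R\le\rho\le\varphi(R),$$

*for any number of criteria and variables.*

The next statement extends the quasistability criterion [1, Corollary 3].

**Corollary 2.** *The problem is quasistable if and only if both of the following conditions hold:*

(i) *there are no $x\in G$ and $x'\in X\setminus\{x\}$ with $Bx'\le Bx$;*

(ii) *there are no $u\in G(K\cap\mathbf Q^n)$ and $u'\in K\setminus\{u\}$ with $Bu'\le Bu$.*

*If $B$ is rational, then (i) implies (ii).*

*Proof.* Condition (i) says that $\varphi(R)>0$ for all $R$, and (ii) says that $\psi>0$. So the criterion follows from (3).

If $B$ is rational and (ii) fails, then some rational cone $\{d\in K_u:Bd\le0\}$ with $u\in G(K\cap\mathbf Q^n)$ is nonzero. It contains a nonzero rational vector, and Lemma 2 shows that (i) fails. ∎

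Two examples with $s=1$ show that the term $\psi$ is needed in the form in which it was defined.

*Example 1.* Let $X=\mathbf Z^2$ and $p=r=2$, and let $C$ have the rows $\pm(1,1)$ and $\pm(0,1)$. No vector is improving, and

$$\gamma(z)^2=\frac{(z_1+z_2)^2+z_2^2}{z_1^2+z_2^2}.$$

Hence $\psi^2=(3-\sqrt5)/2$, while $\gamma(z)^2$ is rational for integer $z$. Thus $\rho=\psi<\varphi(R)$ for all $R$. The minimum in the formula of [1] does not exist here, although the data are integer.

*Example 2.* Let $X=\mathbf Z_+\times\mathbf Z$, and let $C$ have the rows $\pm(-\sqrt2,1)$ and $(1,0)$. No nonzero rational $z$ satisfies $Cz\le0$. So $G=X$, and (i), which is the criterion of [1], holds. However, $u=(1,0)$ lies in $G(K\cap\mathbf Q^2)$, and $\gamma(d)=0$ for $d=(-1,-\sqrt2)\in K_u$. Hence $\rho=0$.

All points of $G(K)$ have $u_1=0$, and $\gamma$ is positive on the nonzero vectors with $d_1\ge0$. So (3) would be false with $G(K)$ in place of $G(K\cap\mathbf Q^n)$.

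For integer data and $r\in\{1,\infty\}$, a fixed distance gives the exact radius.

**Corollary 3.** *Let $X=\{x\in\mathbf Z^n:Ax\le b\}$, let $A$ and $B$ be integer, and let $r\in\{1,\infty\}$. Let $M$ consist of the rows of $A$, the rows of $B$ and all differences $B_i-B_j$. Then $\rho=\varphi(R_0)$ for the number $R_0=n^2\Delta(M)$, which does not depend on $b$.*

*Proof.* Decompose $z\in D$ by Property 3. Every summand $z^j$ lies in $D$ and has norm at most $R_0$. The sign conditions give $\|[Bz]^+\|_r=\sum_j\|[Bz^j]^+\|_r$ for both values of $r$. Since $\|z\|_q\le\sum_j\|z^j\|_q$, we get $\gamma(z)\ge\min_j\gamma(z^j)$. Now apply Lemma 1. ∎

Evaluating the formula of [1] requires listing $X$, whose size can be exponential in the input length even for fixed $n$. This can be avoided. We use the theorem of Eisenbrand and Shmonin [18, Theorem 4.2]. It decides in polynomial time, for a fixed number of integer variables, whether a rational system $A'y\le b'$ has an integer solution for every $b'$ in a set $\{b':(b',x)\in P\text{ for some integer }x\}$, where $P$ is a rational polyhedron.

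**Corollary 4.** *Fix $n$, and let $X=\{x\in\mathbf Z^n:Ax\le b\}$ with integer $A$, $b$, $C$. The numbers of constraints, criteria and groups are arbitrary, and $X$ may be infinite.*

(i) *If $p,r\in\{1,\infty\}$, then $\rho$ is computable in polynomial time.*

(ii) *If $p$ and $r$ are fixed, each rational or infinite, then $\rho$ can be approximated within a factor $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* We first show how to test in polynomial time whether a rational polytope $Q\not\ni0$ meets $D$.

Let $L=n\Delta(M)$, where $M$ now consists of the rows of $A$ and $C$. Suppose $x\in X\setminus G$, and decompose an improving difference $x'-x$ by Property 3. One of the summands is an improving vector $y$ with $x+y\in X$ and $\|y\|_\infty\le L$.

Put $\mu=1+L\max_i\|C_i\|_1$. Define rows of polynomial bit length by

$$\tilde C_i=C_i\quad(i\in I_1),\qquad\tilde C_i=C_i+\mu\sum_{j\in I_{k-1}}\tilde C_j\quad(i\in I_k,\ k>1).$$

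An integer $y$ with $\|y\|_\infty\le L$ is improving if and only if

$$\tilde Cy\le0,\qquad\sum_i\tilde C_iy\le-1.\tag{6}$$

Indeed, $\tilde Cy$ and $Cy$ agree up to and including the first group on which $Cy\ne0$. If $Cy\le0$ on that group, then by induction all later components of $\tilde Cy$ are at most $-1$.

Consequently, $Q\cap D=\emptyset$ exactly when the following holds. For all integer $x,z$ with $Ax\le b$, $A(x+z)\le b$ and $z\in Q$, there is an integer $y$ satisfying (6), $\|y\|_\infty\le L$ and $A(x+y)\le b$. This sentence is decided by [18].

(i) The hyperplanes $z_j=0$, $z_j=\pm z_k$, $B_iz=0$ and $B_iz=B_jz$ divide $\mathbf R^n$ into polynomially many cones, which can be listed in polynomial time. On each of them the numerator and denominator of $\gamma$ are linear. So for rational $t$, the inequality $\varphi(R_0)\le t$ is decided by testing, in each cone, the polytope

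$$1\le\|z\|_q\le R_0,\qquad\|[Bz]^+\|_r\le t\|z\|_q .$$

By Corollary 3, $\rho=\varphi(R_0)$ is a fraction in $[0,\|B\|_{p,r}]$ with denominator at most $R_0$. Binary search and continued fractions determine it.

(ii) Compute the radius for $p=r=\infty$ by (i). If it is zero, then $\rho=0$, since all norms are equivalent. Otherwise it is at least $1/R_0$, and so is $\rho$, because $\|C'\|_{p,r}\ge\|C'\|_{\infty,\infty}$. By (4) and Property 4, we can then choose $R$ of polynomial bit length with $\varphi(R)\le(1+\varepsilon)\rho$. We may take $\varepsilon<1$ rational.

Cover the nonzero integer points of the cube $\|z\|_\infty\le R$ by polytopes not containing the origin, on which each of the forms $z_j$ and $B_iz$ either vanishes or stays in one interval $\pm[(1+\varepsilon)^k,(1+\varepsilon)^{k+1}]$, $k\ge0$. Since $n$ is fixed, polynomially many polytopes suffice, and they are read off from the arrangement of the corresponding hyperplanes. On each of them $\gamma$ varies by a factor of at most $(1+\varepsilon)^2$.

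For each polytope that meets $D$, evaluate $\gamma$ at one of its points within a factor $1+\varepsilon$. The least value obtained is within a factor $(1+\varepsilon)^4$ of $\rho$. It remains to rescale $\varepsilon$. ∎

Polynomial algorithms for counting and enumerating Pareto optima over polytopes, with both $n$ and $m$ fixed, were given in [19].
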